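\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Optimal approximation rates for feedback-driven\\ recurrent quantum neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback-driven recurrent quantum neural networks (RQNNs) process a time series by measuring a quantum circuit and returning the result to the circuit at the next step. Gonon, Mart\'inez-Pe\~na and Ortega showed that RQNNs with $n$ circuit blocks approximate contractive state-space systems with four Fourier moments at the Monte Carlo rate $n^{-1/2}$. We determine the optimal rate. Consider a Lipschitz system with state dimension $N$, input dimension $d$, contraction factor $\lambda$ and any number $s>0$ of Fourier moments. Up to a factor polynomial in $N+d$, the same architecture attains the uniform error
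\[
n^{-1/2}\max_{1\le k\le N+d}\big(n^{-1/k}\lambda^{k/(2d)}\big)^{s}
\]
and has the echo state property. This is of order $n^{-1/2-s/(N+d)}$ in fixed dimension, and it is at most $n^{-1/2}\exp(-s\sqrt{(2/d)\log(1/\lambda)\log n})$ in every state dimension. For $s>1$, exponential stability can replace contractivity. We prove a matching lower bound, with no restriction on the weights, for $n\ge\lambda^{-2(N+d)/d}$. For $s\ge1$ and polynomially bounded weights, it extends up to logarithms to networks of any size and state dimension with a linear readout.
\end{abstract}

\section{Introduction}

Quantum reservoir computing processes temporal data with driven quantum systems. In the feedback protocol \cite{KFY}, memory is carried by measured expectation values, which enter the next circuit as rotation angles. Recurrent quantum neural networks (RQNNs) are a trainable version of this protocol. Their size is governed by the number $n$ of circuit blocks: the number of rotation gates is proportional to $n$, and the number of qubits to $\log n$.

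The first error bound for RQNNs is due to Gonon, Mart\'inez-Pe\~na and Ortega \cite[Theorem~4.6]{GMO}. They consider a system $x_t=F(x_{t-1},z_t)$ in which $F$ is a contraction in $x$ and $\int\|\xi\|^4|\widehat{F_j}(\xi)|\,d\xi<\infty$ for each component. For large $n$ they obtain an RQNN with the echo state property whose error, uniformly over inputs and times, is $O(n^{-1/2})$. They leave rough systems and non-contractive systems as open directions.

In this paper we improve this rate for every such system, identify the optimal one, and extend it to rough and to non-contractive systems. The improvement has a dynamical source. A system that forgets its past visits only a thin part of its state space, and the network has to be accurate only there. Elsewhere it merely has to be stable.

\subsection{Related literature}

The circuits of \cite{GMO} come from the feedforward model of Gonon and Jacquier \cite{GJ}, who proved the rate $n^{-1/2}$ for it; noisy circuits are studied in \cite{GJM}. For classical recurrent networks, Monte Carlo rates in the tradition of Barron \cite{Barron} were obtained for contractive targets in \cite{GGO}, and incrementally stable targets are treated in \cite{HR}. The passage from state maps to filters by contraction is the internal approximation method of \cite{GO}. To our knowledge, \cite[Theorem~4.6]{GMO} is the best bound available for the filters of this architecture, and no lower bound was known.

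The state map of an RQNN is a sum of cosines, and the static theory of such sums is well developed. On a cube or torus of dimension $D$, the exponent $\frac12+\frac sD$ for $s$ Fourier moments is known. See DeVore and Temlyakov \cite{DT} for periodic classes and the uniform norm, Siegel and Xu \cite{SX} for spectral Barron spaces and the $L^2$ norm, and \cite{MSU} for recent work on weighted Wiener spaces. We claim no novelty for this exponent in the static problem. These results do not address the echo state property or lower bounds for filters. Moreover, their gain $n^{-s/D}$ over the Monte Carlo rate stays bounded away from zero until $n$ is exponential in $D$.

Several of our tools are borrowed. Thinning a sum by repeated partial colourings is the method of Matou\v{s}ek \cite{Mat}, adapted to unequal weights by Siegel \cite{Siegel}. The use of Gaussian measure and correlation inequalities to find such colourings goes back to Gluskin and Giannopoulos \cite{Glu,Gia}; we use the theorems of Rothvoss \cite{Roth} and Royen \cite{Royen}. Quantizing older inputs more coarsely is standard in the entropy theory of fading memory systems \cite{ZO,PHB}. Our rank argument is a discrete form of the classical comparison between trigonometric and bilinear approximation \cite{Tem}.

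\subsection{Contributions}

Throughout, $N$ is the state dimension, $d$ the input dimension, and $D=N+d$.
\begin{itemize}
\item Our first main result, Theorem~\ref{thm:upper}, bounds the filter error in terms of the set that the target visits. If about $n$ balls of radius $r$ cover this set, the error is of order $r^s/\sqrt n$, with one additional term when $s\le1$. Any $s>0$ is allowed in place of $s=4$, so the target need not be differentiable. For $s>1$ it need not be contractive.
\item Corollary~\ref{cor:rate} gives the rate stated in the abstract. Under the hypotheses of \cite[Theorem~4.6]{GMO}, it replaces $n^{-1/2}$ by $n^{-1/2-4/D}$. It also yields a gain $\exp(-c\sqrt{\log n})$ over the Monte Carlo rate, with $c$ independent of $N$, as soon as $n$ is polynomially large in $D$.
\item Our second main result, Theorem~\ref{thm:lower}, shows that this rate is optimal jointly in $n$ and $N$, up to factors polynomial in $D$. In fixed dimension the two bounds match up to a constant.
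\end{itemize}
The upper bounds rest on Proposition~\ref{prop:static}, a uniform approximation bound on arbitrary bounded sets. It has no logarithmic loss, and for $s>1$ its constant is absolute.

\subsection{Outline}

Section~\ref{sec:back} fixes the terminology and Section~\ref{sec:arch} recalls the architecture. Section~\ref{sec:static} treats state maps, Section~\ref{sec:filters} treats filters, and Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:concl} concludes. The proofs are in Appendices~\ref{app:A}--\ref{app:C}.

\section{Background on filters and Barron spaces}\label{sec:back}

Let $Z\subset[-M,M]^d$ be compact, with $M\ge1$, and let $\Z_-=\{\dots,-1,0\}$. Norms of vectors are Euclidean. A state map $F:\R^N\times\R^d\to\R^N$ has the \emph{echo state property} if
\begin{equation}\label{eq:system}
x_t=F(x_{t-1},z_t),\qquad t\in\Z_-,
\end{equation}
has exactly one solution for each $z\in Z^{\Z_-}$. Its \emph{filter} is then $U^F(z)_t=x_t$. By uniqueness, $U^F(z)_t$ is a fixed function of $(\dots,z_{t-1},z_t)$, that is, the filter is causal and time-invariant. We compare filters by
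\[
\|U-U'\|_\infty=\sup_{z\in Z^{\Z_-}}\sup_{t\in\Z_-}\|U(z)_t-U'(z)_t\|.
\]
The \emph{visited set} of $F$ consists of the points at which \eqref{eq:system} evaluates $F$:
\[
\Xc_F=\{(U^F(z)_{-1},z_0):z\in Z^{\Z_-}\}\subset\R^D .
\]

Write $F_z=F(\cdot,z)$. For $K\ge1$ and $\lambda\in(0,1)$, we call $F$ \emph{$(K,\lambda)$-stable on $E\subset\R^N$} if
\[
\|F_{z_k}\circ\dots\circ F_{z_1}(x)-F_{z_k}\circ\dots\circ F_{z_1}(x')\|\le K\lambda^k\|x-x'\|
\]
for all $k\ge1$, $z_1,\dots,z_k\in Z$ and $x,x'\in E$. We omit $E$ when $E=\R^N$. The case $K=1$ is contractivity. For $K>1$, single steps may expand distances. Bounded stable maps have the echo state property (Lemma~\ref{lem:prop}).

For $s\ge0$, the \emph{Barron space} $\Bc^s$ consists of the real functions $f(y)=\int_{\R^D}e^{\I a\cdot y}\mu_f(da)$, where $\mu_f$ is a complex measure with
\[
\|f\|_s=\int(1+\|a\|)^s\,|\mu_f|(da)<\infty .
\]
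For integrable $f$ this equals $\int(1+2\pi\|\xi\|)^s|\widehat f(\xi)|\,d\xi$. The targets of \cite[Theorem~4.6]{GMO} are therefore $(1,\lambda)$-stable maps with components in $\Bc^4$. For $s<1$ the space contains non-differentiable functions such as $\max\{0,1-|a\cdot y+b|\}$.

\section{Recurrent quantum neural network architecture}\label{sec:arch}

We use the architecture of \cite[Section~3]{GMO} without change. It consists of $N$ circuits, each on $\lceil\log_2(4n)\rceil$ qubits. In circuit $j$, a control register is prepared in the uniform superposition of $n$ basis states. Controlled on the $i$-th of these, two target qubits are rotated: the first about the $\mathrm X$-axis by $-b^{i,j}-a^{i,j}\cdot(x,z)$, and the second about the $\mathrm Y$-axis by $\gamma^{i,j}$. Here $a^{i,j}\in\R^D$, $b^{i,j}\in\R$ and $\gamma^{i,j}\in[0,2\pi]$, and $\theta$ denotes the collection of these parameters. The output is the expected parity $\pm1$ of the two target bits, multiplied by a scale $R>0$. By \cite[Proposition~4.1]{GMO}, it equals
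\begin{equation}\label{eq:qnn}
\bar F_j(x,z)=\frac Rn\sum_{i=1}^n\cos(\gamma^{i,j})\cos\big(b^{i,j}+a^{i,j}\cdot(x,z)\big).
\end{equation}
We call such a function a \emph{QNN with $n$ blocks and scale $R$}. The \emph{RQNN} is the system
\begin{equation}\label{eq:rqnn}
\hat x_t=\bar F(\hat x_{t-1},z_t),\qquad t\in\Z_-,\qquad \bar F=(\bar F_1,\dots,\bar F_N).
\end{equation}
Its states lie in $[-R,R]^N$. When it has the echo state property, we write $\bar U$ for its filter. Two questions guide the next section:
\begin{itemize}
\item How small can $\|U^F-\bar U\|_\infty$ be made with $n$ blocks?
\item How much smoothness and stability of $F$ does this require?
\end{itemize}

\section{Optimal rates for recurrent quantum neural networks}

The proof of \cite[Theorem~4.6]{GMO} propagates errors with the target dynamics, so it needs accuracy wherever the network might go. We propagate them with the network dynamics instead. We then need high accuracy only on $\Xc_F$, together with a coarse bound on derivatives that makes the network stable. Section~\ref{sec:static} provides both with one set of parameters.

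For $s>0$ we put
\[
p=\lceil s\rceil-1,\qquad \Gamma_s=\begin{cases}1,&s>1,\\ \sqrt{D/s},&s\le1.\end{cases}
\]

\subsection{Approximation of state maps on thin sets}\label{sec:static}

Split frequencies as $a=(a_x,a_z)\in\R^N\times\R^d$. For $\alpha\in(0,1]$ define
\[
[f]_\alpha=\int(1+\|a_x\|)(1+\|a\|)^\alpha\,|\mu_f|(da)\le\|f\|_{1+\alpha}.
\]

\begin{proposition}\label{prop:static}
There is an absolute constant $C_0\ge1$ with the following property. Let $s>0$, $\alpha\in(0,1]$ and $T\ge1$. Let $f\in\Bc^s$ satisfy $[f]_\alpha<\infty$, and let $R>0$ satisfy $R\ge2\|f\|_0$. Suppose that $\Xc\subset\R^D$ is covered by at most $m$ balls of radius $r>0$, where $m\ge1$. Then for every $n\ge C_0(D+1)^pm$ there is a QNN $\bar f$ with $n$ blocks and scale $R$ such that
\begin{align}
\sup_{y\in\Xc}|f(y)-\bar f(y)|&\le C_0\Gamma_s\|f\|_s\frac{r^s}{\sqrt n},\label{eq:local}\\
\sup_{\|y\|\le T}\big(|f(y)-\bar f(y)|+\|\nabla_xf(y)-\nabla_x\bar f(y)\|\big)&\le C_0[f]_\alpha T\sqrt{\frac D{\alpha n}}.\label{eq:global}
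\end{align}
\end{proposition}

The proof is in Appendix~\ref{app:static}. It matches Taylor polynomials at the centres of the balls and controls all the remainders at once. Independent sampling with a union bound could not impose the matching conditions and would cost a factor $\sqrt{\log m}$.

\subsection{Approximation bounds for state-space filters}\label{sec:filters}

We now state the first main result. Its proof is in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Let $s>0$ and $F_1,\dots,F_N\in\Bc^s$. Suppose that $F$ is $(K,\lambda)$-stable, with $K=1$ if $s\le1$. Fix $B\ge1$ and $R>0$ with
\[
B^2\ge\sum_{j=1}^N\|F_j\|_s^2,\qquad R\ge2\max_j\|F_j\|_0 .
\]
Suppose that $\Xc_F$ is covered by at most $m$ balls of radius $r>0$. Then for every $n\ge\max\{n_0,C_0(D+1)^pm\}$ there is an RQNN \eqref{eq:rqnn} with $n$ blocks and scale $R$ that is $(K,\frac{1+\lambda}2)$-stable on $[-R,R]^N$, has the echo state property, and satisfies
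\begin{equation}\label{eq:main}
\|U^F-\bar U\|_\infty\le\frac{2K}{1-\lambda}\cdot\frac{C_0\Gamma_sB\,r^s+\mathbf 1_{\{s\le1\}}\,n^{-s/2}}{\sqrt n}.
\end{equation}
With $T=(NR^2+dM^2)^{1/2}$, and with $\alpha=\min\{1,s-1\}$ when $s>1$, one may take
\[
n_0=\begin{cases}\dfrac D\alpha\Big(\dfrac{C_0BT}\eta\Big)^2,&s>1,\\[3mm] \Big(\dfrac{4C_0BTD}{s\eta}\Big)^{4/s^2},&s\le1,\end{cases}
\qquad\text{where}\qquad
\eta=\begin{cases}\dfrac{1-\lambda}2,&K=1,\\[3mm] \dfrac{1-\lambda}K\Big(\dfrac{1-\lambda}{8KB}\Big)^{1/\alpha},&K>1.\end{cases}
\]
\end{theorem}

For fixed $s$, the threshold $n_0$ is polynomial in $D$, $B$, $R$, $M$, $K$ and $(1-\lambda)^{-1}$. With a single ball the theorem already gives the rate $n^{-1/2}$ of \cite[Theorem~4.6]{GMO}, for a larger class of targets. The only difference in the network is that the classical output scale $R$ may have to be doubled.

To go further we need to know how thin $\Xc_F$ is. For real $m\ge1$ define
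\begin{equation}\label{eq:rho}
\rho(m)=\max_{k\in\{1,\dots,D\}}m^{-1/k}\lambda^{k/(2d)},\qquad \Phi(m)=\frac{\rho(m)^s}{\sqrt m},\qquad q_m=\min\big\{D,\sqrt{\log(em)}\big\}.
\end{equation}
The maximizing $k$ can be read as the effective dimension of the visited set at the resolution that $m$ balls allow. The function $\rho$ has two regimes:
\begin{align}
\rho(m)&=\lambda^{D/(2d)}m^{-1/D}&&\text{for }m\ge\lambda^{-D(D-1)/(2d)},\label{eq:reg1}\\
\rho(m)&\le\exp\Big(-\sqrt{\tfrac2d\log\tfrac1\lambda\,\log m}\Big)&&\text{for all }m\ge1.\label{eq:reg2}
\end{align}
Below the threshold in \eqref{eq:reg1}, the bound \eqref{eq:reg2} is attained up to a factor $\lambda^{1/(2d)}$. These facts and the next two statements are proved in Appendices~\ref{app:cover} and~\ref{app:cor}.

\begin{lemma}\label{lem:cover}
Let $F$ be bounded, $(K,\lambda)$-stable and $L$-Lipschitz in $z\in Z$. For every real $m\ge1$, the set $\Xc_F$ is covered by at most $m$ balls of radius $C_1q_m^{3/2}\rho(m)$. The constant $C_1$ depends only on $\lambda$ and, polynomially, on $d,M,K,L$.
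\end{lemma}

\begin{corollary}\label{cor:rate}
Let $F,B,R,n_0$ be as in Theorem~\ref{thm:upper}, and let $F$ be $L$-Lipschitz in $z\in Z$ (for $s\ge1$ this holds with $L=B$). Let $n\ge n_0$ be such that $m=n/(C_0(D+1)^p)\ge1$. Then some RQNN with $n$ blocks and scale $R$ has the echo state property and satisfies both
\begin{align}
\|U^F-\bar U\|_\infty&\le C_2\,\Gamma_sB\,q_n^{3s/2}\,\frac{\rho(m)^s}{\sqrt n},\label{eq:rate1}\\
\|U^F-\bar U\|_\infty&\le C_2\,B\,D^{(s+1)^2}\,\Phi(n).\label{eq:rate2}
\end{align}
The constant $C_2$ depends only on $s,\lambda$ and, polynomially, on $d,M,K,L$.
\end{corollary}

\paragraph{Fixed dimension.} By \eqref{eq:reg1}, the error is $O(n^{-1/2-s/D})$. This also follows from Theorem~\ref{thm:upper} by covering a cube, without the Lipschitz condition in $z$. For the targets of \cite[Theorem~4.6]{GMO}, accuracy $\eps$ thus takes $O(\eps^{-2D/(D+8)})$ blocks instead of $O(\eps^{-2})$. For $N=d=1$ the rate is $n^{-5/2}$.

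\paragraph{Arbitrary state dimension.} For $s>1$, \eqref{eq:rate1} and \eqref{eq:reg2} give
\[
\|U^F-\bar U\|_\infty\le\frac{C_2B}{\sqrt n}\,(\log en)^{3s/4}\exp\Big(-s\sqrt{\tfrac2d\log\tfrac1\lambda\,\log m}\Big).
\]
We have $\log m\ge\frac12\log n$ once $n\ge C_0^2(D+1)^{2p}$. From this polynomial size on, the gain over $B/\sqrt n$ is bounded by a function of $n$ that does not involve $N$ and decays faster than every power of $\log n$.

\paragraph{Finite input alphabets.} Let $Z$ be finite with $|Z|\ge2$, and let $s>1$. Fixing the last $k$ inputs splits $\Xc_F$ into $|Z|^k$ sets of diameter at most $2BK\lambda^{k-1}$. Theorem~\ref{thm:upper} then gives the rate $n^{-1/2-s\log(1/\lambda)/\log|Z|}$. For binary inputs, $\lambda=\frac12$ and $s=4$, this is $n^{-9/2}$ in every dimension.

\subsection{Optimality}\label{sec:lower}

Let $Z=[-1,1]^d$. Let $\mathcal S$ be the class of maps $F:\R^D\to\R^N$ that are $\lambda$-Lipschitz jointly in $(x,z)$ and satisfy $\|F_j\|_s\le2^s+1$ for all $j$. Corollary~\ref{cor:rate} applies uniformly to this class, with $K=L=M=1$, $B=(2^s+1)\sqrt N$ and $R=2(2^s+1)$.

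We also consider RQNNs with any state dimension $N'$ and a linear readout $W\in\R^{N\times N'}$, whose filter is $W\bar U$. Such a network has $P=N'n(N'+d+2)+NN'+1$ real parameters $(\theta,W,R)$. The second main result is proved in Appendix~\ref{app:C}.

\begin{theorem}\label{thm:lower}
Let $s>0$, $\lambda\in(0,1)$ and $c=\lambda^2(1300D)^{-s-3}$.
\begin{enumerate}
\item[(i)] For every $n\ge\lambda^{-2D/d}$ there is $F\in\mathcal S$ such that every RQNN \eqref{eq:rqnn} with $n$ blocks and the echo state property satisfies
\[
\|U^F-\bar U\|_\infty\ge c\,\Phi(n),
\]
whatever its scale and parameters.
\item[(ii)] Let $s\ge1$. There is $C_3=C_3(s,\lambda)$ with the following property. For all $n,N'\ge1$ and $\Lambda\ge2\pi$ there is $F\in\mathcal S$ such that
\[
\|U^F-W\bar U\|_\infty\ge c\,\Phi\big(\lceil C_3DP\log(\Lambda P)\rceil\big)
\]
for every RQNN with state dimension $N'$, $n$ blocks, readout $W$ and the echo state property whose $P$ parameters lie in $[-\Lambda,\Lambda]$.
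\end{enumerate}
\end{theorem}

Combining (i) with \eqref{eq:rate2}, there is $C=C(s,\lambda)$ such that
\[
D^{-C}\Phi(n)\le\sup_{F\in\mathcal S}\inf_{\bar U}\|U^F-\bar U\|_\infty\le D^{C}\Phi(n)
\qquad\text{for all }n\ge\max\{D^C,\lambda^{-2D/d}\}.
\]
The infimum runs over RQNNs \eqref{eq:rqnn} with $n$ blocks and the echo state property. For large $N$ this range starts far below the threshold in \eqref{eq:reg1}, so it includes both regimes. In fixed dimension the minimax error is of exact order $n^{-1/2-s/D}$.

Part (ii) has no restriction on $n$. Since $\Phi(un)\ge u^{-s-1/2}\Phi(n)$ for $u\ge1$, it shows that spending the parameters on additional circuits and a readout gains at most powers of $D$ and $\log(\Lambda P)$.

With $c/2$ in place of $c$, the targets in Theorem~\ref{thm:lower} can be taken to be Schwartz functions (Appendix~\ref{app:schwartz}). They then satisfy all hypotheses of \cite[Theorem~4.6]{GMO}.

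\section{Conclusions}\label{sec:concl}

The error of an RQNN is controlled by the covering numbers of the set that the target visits. Fading memory makes this set thin, which gives a gain over the Monte Carlo rate in every state dimension. The resulting rate $\Phi(n)$ is optimal. It holds for rough contractive systems, and for exponentially stable systems with more than one Fourier moment.

The results have some limits. They concern exact output probabilities, and they do not reduce the sampling error from finitely many shots discussed in \cite[Appendix~E]{GMO}. They use only the representation \eqref{eq:qnn}, so they apply equally to classical cosine networks and imply no quantum advantage. We have not optimized the absolute constants or the powers of $D$. Two cases remain open: non-contractive targets with $s\le1$, and lower bounds for unrestricted weights when $n<\lambda^{-2D/d}$ or when additional state coordinates are allowed.

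\appendix
\section*{Appendix}

\section{Proofs for Section~\ref{sec:static}}\label{app:A}

In this appendix $C$ denotes absolute constants, $\xi_1,\xi_2,\dots$ are independent standard normal variables, and $\gamma_H$ is the standard Gaussian measure on a Euclidean space $H$.

\subsection{Auxiliary results}

We use the following two theorems.
\begin{itemize}
\item \emph{Partial colouring} \cite[Theorem~8 and Lemma~9]{Roth}. There is an absolute constant $\delta\in(0,1)$ with the following property. Let $k\ge1/\delta$, let $H\subset\R^k$ be a subspace of dimension at least $(1-\delta)k$, and let $\mathcal K\subset H$ be closed, convex and symmetric with $\gamma_H(\mathcal K)\ge e^{-\delta k}$. Then $\mathcal K\cap[-1,1]^k$ contains a point with at least $\delta k$ coordinates in $\{-1,1\}$.
\item \emph{Gaussian correlation} \cite{Royen}. Closed, convex and symmetric sets $\mathcal K,\mathcal K'\subset H$ satisfy $\gamma_H(\mathcal K\cap\mathcal K')\ge\gamma_H(\mathcal K)\gamma_H(\mathcal K')$.
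\end{itemize}

\begin{lemma}\label{lem:sparse}
Let $|\cdot|_1,\dots,|\cdot|_J$, $J\ge1$, be seminorms on $\R^k$ with $\E|(\xi_iu_i)_{i\le k}|_l\le\|u\|$ for all $u\in\R^k$ and all $l$. Let $\mathcal A:\R^k\to\R^{J'}$ be linear, and let $n\ge2(J+J')/\delta$. For every probability vector $\omega\in\R^k$ there is a probability vector $\omega'$ with at most $n$ nonzero entries such that
\[
\mathcal A\omega'=\mathcal A\omega,\qquad \max_l|\omega'-\omega|_l\le C/\sqrt n .
\]
\end{lemma}

\begin{proof}
Suppose that $\omega$ has $k'>n$ nonzero entries, and let $I=\{i:0<\omega_i\le2/k'\}$. Then $|I|\ge k'/2$ and $\sum_{i\in I}\omega_i^2\le2/k'$. In particular $\delta|I|\ge J+J'\ge1$. For $v\in\R^I$, let $v\omega\in\R^k$ have entries $v_i\omega_i$ on $I$ and $0$ elsewhere. The subspace
\[
H=\Big\{v\in\R^I:\mathcal A(v\omega)=0,\ \sum_{i\in I}v_i\omega_i=0\Big\}
\]
has codimension at most $J'+1\le\delta|I|$.

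Let $\xi=(\xi_i)_{i\in I}$ and let $\xi_H$ be its orthogonal projection onto $H$. Then $\xi_H$ has law $\gamma_H$, and $\xi_H=\E[\xi\mid\xi_H]$. By Jensen's inequality,
\[
\E|\xi_H\omega|_l\le\E|\xi\omega|_l\le\sqrt{2/k'} .
\]
By Markov's inequality, each set $\mathcal K_l=\{v\in H:|v\omega|_l\le2\sqrt{2/k'}\}$ has $\gamma_H$-measure at least $\frac12$. Gaussian correlation gives $\gamma_H(\bigcap_l\mathcal K_l)\ge2^{-J}\ge e^{-\delta|I|}$.

Partial colouring now provides $v\in\bigcap_l\mathcal K_l\cap[-1,1]^I$ with at least $\delta k'/2$ coordinates in $\{-1,1\}$. After replacing $v$ by $-v$ if necessary, at least half of these equal $-1$. Hence $\omega+v\omega$ is a probability vector with at most $(1-\delta/4)k'$ nonzero entries. It has the same image under $\mathcal A$ as $\omega$, and it differs from $\omega$ by at most $2\sqrt{2/k'}$ in each seminorm.

Repeat this step until at most $n$ nonzero entries remain. Summing backwards from the last step, the total change in each seminorm is at most $2\sqrt{2/n}\sum_{i\ge0}(1-\delta/4)^{i/2}$.
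\end{proof}

\begin{lemma}\label{lem:gauss}
Let $u\in\R^k$.
\begin{enumerate}
\item[(a)] If $e_i\in\R^D$ are unit vectors and $\chi_i:[-1,1]\to\R$ are $1$-Lipschitz with $\chi_i(0)=0$, then $\E\sup_{\|v\|\le1}|\sum_i\xi_iu_i\chi_i(e_i\cdot v)|\le2\|u\|$.
\item[(b)] Let $V\subset\R^\ell$ lie in a ball of radius $2$, and let $\alpha\in(0,1]$. If $\chi_i:V\to[-1,1]$ satisfy $|\chi_i(v)-\chi_i(v')|\le\|v-v'\|^\alpha$, then $\E\sup_{v\in V}|\sum_i\xi_iu_i\chi_i(v)|\le C\sqrt{\ell/\alpha}\,\|u\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $X_v$ for the sum. In (a), the process is symmetric and $X_0=0$, so $\E\sup|X_v|\le2\E\sup X_v$. Its increments are dominated in $L^2$ by those of $v\cdot\sum_i\xi_iu_ie_i$. The Sudakov--Fernique inequality \cite[Theorem~7.2.11]{Ver} gives $\E\sup X_v\le\E\|\sum_i\xi_iu_ie_i\|\le\|u\|$.

In (b), assume $\|u\|=1$. In the metric $\|X_v-X_{v'}\|_{L^2}$, the set $V$ has diameter at most $2$ and is covered by $(1+4\eps^{-1/\alpha})^\ell$ balls of radius $\eps$. Dudley's inequality \cite[Theorem~8.1.3]{Ver} gives
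\[
\E\sup_v|X_v|\le1+C\int_0^2\sqrt{\ell\log(1+4\eps^{-1/\alpha})}\,d\eps\le C\sqrt{\ell/\alpha}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:static}}\label{app:static}

We may assume that $f\ne0$, that $m$ is an integer, and that the balls have centres $y_1,\dots,y_m$.

\emph{Step 1: reduction to a finite sum.} Since $f$ is real, the polar decomposition of $\mu_f$ gives $f(y)=\int\cos(b(a)+a\cdot y)\,|\mu_f|(da)$ with a measurable phase $b$. Put
\[
w(a)=\frac{(1+\|a\|)^s}{2\|f\|_s}+\frac{(1+\|a_x\|)(1+\|a\|)^\alpha}{2[f]_\alpha},\qquad \psi_a(y)=\frac{\cos(b(a)+a\cdot y)}{w(a)} .
\]
Then $w|\mu_f|$ is a probability measure, and
\begin{equation}\label{eq:w}
\frac1{w(a)}\le\frac{2\|f\|_s}{(1+\|a\|)^s},\qquad \frac{1+\|a_x\|}{w(a)}\le\frac{2[f]_\alpha}{(1+\|a\|)^\alpha}.
\end{equation}
Let $Y$ be a closed ball that contains $\Xc$ and $\{\|y\|\le T\}$. Under $w|\mu_f|$, the triple $(\psi_a,\nabla_x\psi_a,1/w(a))$ is a bounded random element of the separable Banach space $C(Y)\times C(Y;\R^N)\times\R$. Its mean is $(f,\nabla_xf,\|f\|_0)$. By the strong law of large numbers \cite[Corollary~7.10]{LT}, there are $a_1,\dots,a_k$ whose empirical mean is as close to this as we wish.

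Write $f_u=\sum_iu_i\psi_{a_i}$ for $u\in\R^k$, and let $\omega=(1/k,\dots,1/k)$. We may thus assume that
\begin{equation}\label{eq:mass}
\sum_i\frac{\omega_i}{w(a_i)}\le\frac32\|f\|_0\le\frac34R,
\end{equation}
and it suffices to prove \eqref{eq:local} and \eqref{eq:global} with $f_\omega$ in place of $f$ on the left-hand sides.

\emph{Step 2: local seminorms.} For $1\le l\le m$, let $|u|_l$ be the maximum over $\{\|y-y_l\|\le r\}$ of the absolute difference between $f_u$ and its Taylor polynomial of degree $p$ at $y_l$. We claim that
\begin{equation}\label{eq:loc}
\E|(\xi_iu_i)_i|_l\le C\Gamma_s\|f\|_sr^s\|u\| .
\end{equation}
Write $a_i=\|a_i\|e_i$ with a unit vector $e_i$. Let $\mathcal R_i$ be the remainder after the Taylor polynomial of degree $p$ at $0$ of $\tau\mapsto\cos(b(a_i)+a_i\cdot y_l+\tau)$. The remainder of $\psi_{a_i}$ at $y_l+rv$ is then $\chi_i(e_i\cdot v)$, where
\[
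\chi_i(\tau)=\mathcal R_i(r\|a_i\|\tau)/w(a_i),\qquad\chi_i(0)=0 .
\]

Let $s>1$, so that $p\ge1$ and $0<s-p\le1$. Then $|\mathcal R_i^{(p)}(\tau)|\le\min\{2,|\tau|\}\le2|\tau|^{s-p}$. Integrating $p-1$ times from $0$ gives $|\mathcal R_i'(\tau)|\le2|\tau|^{s-1}$. By \eqref{eq:w}, the Lipschitz constant of $\chi_i$ on $[-1,1]$ is at most $2(r\|a_i\|)^s/w(a_i)\le4r^s\|f\|_s$. Lemma~\ref{lem:gauss}(a) gives \eqref{eq:loc}.

Let $s\le1$, so that $p=0$. Then $|\mathcal R_i(\tau)-\mathcal R_i(\tau')|\le2|\tau-\tau'|^s$. Hence $\chi_i$ is $s$-H\"older with constant $4r^s\|f\|_s$, and Lemma~\ref{lem:gauss}(b) gives \eqref{eq:loc}.

\emph{Step 3: a global seminorm.} Let $|u|_0=\sup_{\|y\|\le T}(|f_u(y)|+\|\nabla_xf_u(y)\|)$. This is the supremum of $|\sum_iu_i\tilde\chi_i|$ over the product of the unit balls of $\R^D$, $\R$ and $\R^N$, where
\[
\tilde\chi_i(v,v_0,v_1)=v_0\,\psi_{a_i}(Tv)+v_1\cdot(\nabla_x\psi_{a_i})(Tv).
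\]
By \eqref{eq:w}, $\tilde\chi_i$ is a sinusoid in $v$ with frequency $Ta_i$ and amplitude at most $2[f]_\alpha(1+\|a_i\|)^{-\alpha}$. It is therefore bounded by $2[f]_\alpha$ and $\alpha$-H\"older in $v$ with constant $4[f]_\alpha T^\alpha$. It is also $2[f]_\alpha$-Lipschitz in $(v_0,v_1)$. Since the domain lies in a ball of radius $2$, it is jointly $\alpha$-H\"older with constant $12[f]_\alpha T$. Lemma~\ref{lem:gauss}(b) with $\ell=D+N+1\le2D$ gives
\begin{equation}\label{eq:glob}
\E|(\xi_iu_i)_i|_0\le C[f]_\alpha T\sqrt{D/\alpha}\,\|u\| .
\end{equation}

\emph{Step 4: sparsification.} Let $\mathcal Au$ list the number $\sum_iu_i/w(a_i)$ and all partial derivatives of $f_u$ of order at most $p$ at $y_1,\dots,y_m$. This is a list of $1+m\binom{D+p}p\le1+m(D+1)^p$ numbers. Normalize the $m+1$ seminorms by the constants in \eqref{eq:loc} and \eqref{eq:glob}. For $C_0$ large enough, Lemma~\ref{lem:sparse} applies with $\lfloor n/4\rfloor$ in place of $n$ and yields a probability vector $\omega'$.

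Put $\bar f=f_{\omega'}$. The bound on $|\omega'-\omega|_0$ is \eqref{eq:global}. Since $\mathcal A\omega'=\mathcal A\omega$, the Taylor polynomial of $\bar f-f_\omega$ at each $y_l$ vanishes. Thus $|\omega'-\omega|_l$ is the maximum of $|\bar f-f_\omega|$ on the $l$-th ball, and \eqref{eq:local} follows.

\emph{Step 5: realization as a QNN.} We have $\bar f(y)=\sum_ic_i\cos(b(a_i)+a_i\cdot y)$ with at most $n/4$ nonzero coefficients $c_i=\omega_i'/w(a_i)>0$. By \eqref{eq:mass} and the choice of $\mathcal A$, their sum is at most $\frac34R$. Give term $i$ a total of $k_i=\lceil c_in/R\rceil$ identical blocks with $\cos\gamma=c_in/(Rk_i)$. This uses at most $\frac34n+\frac14n$ blocks. Setting $\gamma=\pi/2$ in the remaining ones puts $\bar f$ in the form \eqref{eq:qnn}. \qed

\section{Proofs for Section~\ref{sec:filters}}\label{app:B}

\subsection{Propagation of errors}

\begin{lemma}\label{lem:prop}
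Let $G$ be a state map with values in a compact set $E\subset\R^N$, and let it be $(K,\lambda)$-stable on $E$. Then $G$ has the echo state property. Moreover, for every $z\in Z^{\Z_-}$ and every sequence $(x_t)$ in $E$,
\begin{equation}\label{eq:prop}
\|x_t-U^G(z)_t\|\le K\sum_{k\ge0}\lambda^k\|x_{t-k}-G(x_{t-k-1},z_{t-k})\| .
\end{equation}
\end{lemma}

\begin{proof}
For $u\le t$ let $G_{u,t}=G_{z_t}\circ\dots\circ G_{z_{u+1}}$, with $G_{t,t}$ the identity. As $u\to-\infty$, the compact sets $G_{u,t}(E)$ decrease and their diameters tend to $0$. Their intersection is therefore a single point $\hat x_t$. The point $G(\hat x_{t-1},z_t)$ lies in all these sets, so $(\hat x_t)$ is a solution. Any solution takes values in $E$, hence lies in all these sets and equals $(\hat x_t)$.

Next, $x_t-G_{u,t}(x_u)=\sum_{v=u+1}^t\big[G_{v,t}(x_v)-G_{v,t}(G(x_{v-1},z_v))\big]$. By stability,
\begin{equation}\label{eq:tele}
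\|x_t-G_{u,t}(x_u)\|\le K\sum_{v=u+1}^t\lambda^{t-v}\|x_v-G(x_{v-1},z_v)\| .
\end{equation}
Letting $u\to-\infty$ proves \eqref{eq:prop}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $E=[-R,R]^N$. Both $F$ and every RQNN with scale $R$ take values in $E$, and $E\times Z\subset\{\|y\|\le T\}$. It suffices to find $\bar F$ that is $(K,\frac{1+\lambda}2)$-stable on $E$ and satisfies
\begin{equation}\label{eq:goal}
\sup_{\Xc_F}\|F-\bar F\|\le\big(C_0\Gamma_sBr^s+\mathbf 1_{\{s\le1\}}n^{-s/2}\big)/\sqrt n .
\end{equation}
Indeed, apply Lemma~\ref{lem:prop} with $G=\bar F$ and $x_t=U^F(z)_t$. All points $(x_{t-1},z_t)$ lie in $\Xc_F$ by time invariance, so the lemma gives the echo state property and \eqref{eq:main}.

\emph{The case $s>1$.} Here $[F_j]_\alpha\le\|F_j\|_s$. Apply Proposition~\ref{prop:static} to each $F_j$ with $\Xc=\Xc_F$, and sum the squares of the bounds over $j$. This gives \eqref{eq:goal}. Since $n\ge n_0$ and the spectral norm $\|\cdot\|_2$ is at most the Frobenius norm, it also gives
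\begin{equation}\label{eq:C1}
\|F-\bar F\|\le\eta,\qquad\|\nabla_xF-\nabla_x\bar F\|_2\le\eta\qquad\text{on }E\times Z .
\end{equation}
If $K=1$, then $\|\nabla_x\bar F\|_2\le\lambda+\eta=\frac{1+\lambda}2$ on $E\times Z$. Stability follows because $E$ is convex.

Let $K>1$. From $|e^{\I\tau}-e^{\I\tau'}|\le2|\tau-\tau'|^\alpha$ we see that $\nabla_xF$ is $\alpha$-H\"older with constant $2B$. Fix $x_0=\hat x_0\in E$ and inputs $z_1,z_2,\dots\in Z$, and let $(x_k)$ and $(\hat x_k)$ be the orbits under $F$ and $\bar F$. The estimate \eqref{eq:tele} for $G=F$, together with \eqref{eq:C1}, gives $\|x_k-\hat x_k\|\le K\eta/(1-\lambda)$. Write
\[
A_k=\nabla_xF(x_{k-1},z_k),\qquad A_k+\Delta_k=\nabla_x\bar F(\hat x_{k-1},z_k).
\]
By the choice of $\eta$,
\[
\|\Delta_k\|_2\le\eta+2B\Big(\frac{K\eta}{1-\lambda}\Big)^\alpha\le\frac{1-\lambda}{8K}+\frac{1-\lambda}{4K}\le\eta':=\frac{1-\lambda}{2K}.
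\]
By stability of $F$, a product of $i\ge0$ consecutive matrices $A_k$ has norm at most $K\lambda^i$. Expand $(A_k+\Delta_k)\cdots(A_1+\Delta_1)$. A term with $j$ factors $\Delta$ contains $j+1$ such products, of total length $k-j$. The whole product therefore has norm at most
\[
\sum_{j=0}^k\binom kjK^{j+1}\lambda^{k-j}(\eta')^j=K(\lambda+K\eta')^k=K\Big(\frac{1+\lambda}2\Big)^k .
\]
This product is the Jacobian of $\bar F_{z_k}\circ\dots\circ\bar F_{z_1}$ at $x_0$. Stability again follows from the convexity of $E$.

\emph{The case $s\le1$.} Now $K=1$, but $F$ need not be differentiable. Put $\alpha=s^2/4$ and $h=N^{-1/2}n^{-(1+s)/2}$. Define $F^h(x,z)=\E F(x+h\xi,z)$ with $\xi$ standard normal in $\R^N$. For $z\in Z$ the map $F^h(\cdot,z)$ is a smooth $\lambda$-contraction, and
\begin{equation}\label{eq:smooth}
\|F^h-F\|\le h\sqrt N=n^{-(1+s)/2}\qquad\text{on }\R^N\times Z .
\end{equation}
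The measure of $F_j^h$ is $e^{-h^2\|a_x\|^2/2}\mu_{F_j}$, so smoothing increases neither $\|\cdot\|_0$ nor $\|\cdot\|_s$. Let $\vartheta=1+\alpha-s\in(0,1]$. Since $\alpha\le s$, $h\le1$ and $u^\vartheta e^{-u^2/2}\le1$ for $u\ge0$,
\[
(1+\|a_x\|)(1+\|a\|)^{\alpha-s}e^{-h^2\|a_x\|^2/2}\le1+\|a_x\|^\vartheta e^{-h^2\|a_x\|^2/2}\le2h^{-\vartheta}.
\]
Also $(1+s)\vartheta=1-s^2+\alpha(1+s)\le1-s^2/2$. Hence
\[
[F_j^h]_\alpha\le2h^{-\vartheta}\|F_j\|_s\le2\sqrt N\,n^{1/2-s^2/4}\|F_j\|_s .
\]
Apply Proposition~\ref{prop:static} to each $F_j^h$ with $\Xc=\Xc_F$. Then \eqref{eq:local} and \eqref{eq:smooth} give \eqref{eq:goal}. By \eqref{eq:global} and $n\ge n_0$,
\[
\|\nabla_xF^h-\nabla_x\bar F\|_2\le\frac{4C_0BTD}s\,n^{-s^2/4}\le\frac{1-\lambda}2\qquad\text{on }E\times Z .
\]
Thus $\bar F$ is $(1,\frac{1+\lambda}2)$-stable on $E$. \qed

\subsection{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

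We begin with notation and properties of $\rho$ that are also used in Appendix~\ref{app:C}. List the scalar entries of an input sequence as $\zeta_{kd+l}=z_{-k,l}$, for $k\ge0$ and $1\le l\le d$. Put $\kappa=\lambda^{1/d}$ and $\sigma_i=\kappa^{i-1/2}$. Then
\begin{equation}\label{eq:sigma}
\lambda^{k+1}\le\sigma_{kd+l}\le\lambda^k .
\end{equation}
Since $\sigma_1\cdots\sigma_k=\kappa^{k^2/2}$, we have $\rho(m)=\max_{1\le k\le D}(\sigma_1\cdots\sigma_k/m)^{1/k}$. Thus $\prod_{i\le k}(\sigma_i/\rho(m))\le m$ for all $k\le D$, with equality for some $k$. As the $\sigma_i$ decrease, this gives the first of the relations
\begin{equation}\label{eq:vol}
\prod_{i=1}^D\max\Big\{1,\frac{\sigma_i}{\rho(m)}\Big\}=m,\qquad\frac\lambda{\sqrt m}\le\rho(m)\le\sigma_1 .
\end{equation}
The two inequalities are read off from \eqref{eq:rho}, using $k=2\le D$ for the lower one.

If $m\ge\prod_{i\le D}(\sigma_i/\sigma_D)=\kappa^{-D(D-1)/2}$, then \eqref{eq:vol} forces $\rho(m)\le\sigma_D$, and \eqref{eq:reg1} follows. The inequality of arithmetic and geometric means, applied to $\frac1k\log m+\frac k2\log\frac1\kappa$, gives \eqref{eq:reg2}. Below the threshold, $k_*=(2\log m/\log\frac1\kappa)^{1/2}$ is at most $D$, and $k=\max\{1,\lceil k_*\rceil\}$ attains \eqref{eq:reg2} up to the factor $\kappa^{1/2}$.

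We now prove the lemma. Below, $C'$ denotes constants with the dependence allowed for $C_1$. Let $y(z)=(U^F(z)_{-1},z_0)$. Apply \eqref{eq:prop} with $G=F$ and $x=U^F(z')$, and then \eqref{eq:sigma}. This gives
\begin{equation}\label{eq:lip}
\|y(z)-y(z')\|\le\|z_0-z_0'\|+KL\sum_{k\ge1}\lambda^{k-1}\|z_{-k}-z_{-k}'\|\le C'\sum_{i\ge1}\sigma_i|\zeta_i-\zeta_i'| .
\end{equation}
Write $\rho=\rho(m)$, and let $q\ge1$ be the number of $i\le D$ with $\sigma_i\ge\rho$. By \eqref{eq:vol}, $m\ge\prod_{i\le q}(\sigma_i/\sigma_q)=\kappa^{-q(q-1)/2}$. Hence $q\le C'q_m$.

Put $\rho'=\max\{\rho,\sigma_D\}$, so that $\sigma_{q+1}\le\rho'\le\sigma_q$. For each $i\le q$, divide the range $[-M,M]$ of $\zeta_i$ into $\lfloor\sigma_i/\rho'\rfloor$ equal intervals. Two inputs in the same cell satisfy
\[
\sum_i\sigma_i|\zeta_i-\zeta_i'|\le4Mq\rho'+\frac{2M\rho'}{1-\kappa}\le\Big(4q+\frac{2d}{1-\lambda}\Big)M\rho' .
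\]
By \eqref{eq:lip} and \eqref{eq:vol}, $\Xc_F$ is thus a union of at most $m(\rho/\rho')^q$ sets of diameter at most $C'q\rho'$.

If $q<D$, then $\rho'=\rho$ and we are done. If $q=D$, enclose each set in a cube of side $C'q\rho'$ and divide that cube into $\lfloor\rho'/\rho\rfloor^D$ equal cubes. This gives at most $m$ cubes in total, each contained in a ball of radius $C'q\sqrt D\rho=C'q^{3/2}\rho$. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}\label{app:cor}

Insert the cover from Lemma~\ref{lem:cover} into Theorem~\ref{thm:upper}, and use $q_m\le q_n$. By \eqref{eq:vol}, the additional term satisfies $n^{-s/2}\le\lambda^{-s}\rho(m)^s$. This proves \eqref{eq:rate1}. For \eqref{eq:rate2}, use $\rho(m)\le(n/m)\rho(n)=C_0(D+1)^p\rho(n)$ and $q_n\le D$. The resulting power of $D$ is at most $ps+\frac32s+\frac12\le(s+1)^2$. \qed

\section{Proofs for Section~\ref{sec:lower}}\label{app:C}

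We keep the notation $\zeta_i,\sigma_i$ of Appendix~\ref{app:cover}. In this appendix the coordinates of $y=(x,z)$ are numbered so that $y_i=z_i$ for $i\le d$ and $y_{d+i}=x_i$ for $i\le N$. Put
\[
\tau_i=\frac{\sigma_i}{24\sqrt D},\qquad\Pi=\prod_{i=1}^D[-\tau_i,\tau_i].
\]

\subsection{From filters to state maps}

Let $\lambda'=\lambda(1-1/D)\ge\lambda/2$ and $\varphi(u)=\lambda'\sin u$. Call $g\in\Bc^s$ \emph{admissible} if $\|g\|_s\le\lambda/8$ and $g$ is Lipschitz with constant $\lambda/(2D)$. For such $g$ define the perturbed delay line
\[
F_1^g(y)=\varphi(y_1)+g(y),\qquad F_i^g(y)=\varphi(y_i)\quad(2\le i\le N).
\]
It is Lipschitz with constant $\lambda'+\lambda/(2D)<\lambda$, and $\|F_i^g\|_s<2^s+1$. Hence $F^g\in\mathcal S$.

A \emph{test input} is an input with $\zeta_i=0$ for all $i>D$. Test inputs vanish at all times $t\le-D$. For two filters, let $\operatorname{dist}(U,U')$ be the supremum of $\|U(z)_t-U'(z)_t\|$ over test inputs $z$ and $t\in\{-1,0\}$.

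\begin{lemma}\label{lem:transfer}
Let $g$ be admissible, let $G:\R^D\to\R^N$ be continuous with the echo state property, and let $\eps=\operatorname{dist}(U^G,U^{F^g})$. Suppose that $\eps\le\tau_D$, or that $G=F^{g'}$ with $g'$ admissible. Then $\|G-F^g\|\le2\eps$ on $\Pi$.
\end{lemma}

\begin{proof}
Let $i=kd+l\le N$ with $1\le l\le d$. Following the delay line backwards gives
\[
U^{F^g}(z)_{-1,i}=\varphi^{\circ k}(u)\qquad\text{for some $u$ with }|u-\varphi(\zeta_{d+i})|\le\lambda/8 .
\]
If $\zeta_{d+i}=1$, then $u\in[\lambda/4,1]$. The map $\varphi$ preserves $(0,1]$, and on this interval $\varphi(v)^{-2}\le(\lambda')^{-2}(v^{-2}+1)$ because $\tan v\ge v$. By induction, $\varphi^{\circ k}(u)^{-2}\le(\lambda')^{-2k}(u^{-2}+k)$. Since $k\le D-1$, we obtain with \eqref{eq:sigma} that
\[
\varphi^{\circ k}(u)\ge\frac{(\lambda')^ku}{\sqrt D}\ge\frac{\lambda^{k+1}}{4e\sqrt D}\ge2\tau_{d+i}.
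\]
The case $\zeta_{d+i}=-1$ is symmetric. Under either hypothesis on $G$, every test input therefore satisfies
\begin{equation}\label{eq:faces}
\zeta_{d+i}=\pm1\quad\Longrightarrow\quad\pm U^G(z)_{-1,i}\ge\tau_{d+i}.
\end{equation}

By causality, $U^G(z)_{-D}$ is the same for all test inputs. Hence $U^G(z)_{-1}$ is a continuous function of $(\zeta_{d+1},\dots,\zeta_D)\in[-1,1]^N$. By \eqref{eq:faces} and the Poincar\'e--Miranda theorem, it takes every value $x$ with $|x_i|\le\tau_{d+i}$ for all $i$. The entry $z_0$ of a test input can be chosen freely. So every point of $\Pi$ has the form $(x,z_0)$ with $x=U^G(z)_{-1}$ for a test input $z$. At this point,
\[
\|G(x,z_0)-F^g(x,z_0)\|\le\|U^G(z)_0-U^{F^g}(z)_0\|+\lambda\|U^{F^g}(z)_{-1}-x\|\le2\eps.\qedhere
\]
\end{proof}

\subsection{Construction of the perturbations}\label{app:pert}

Fix an integer $n\ge1$ and write $\rho=\rho(n)$. For each $i\le D$, start with the smallest power of two that is at least $\max\{1,\sigma_i/\rho\}$, and multiply the first of these numbers by $4$. By \eqref{eq:vol}, their product is at least $4n$. Halve factors larger than $1$, one at a time, until the product is below $8n$. We obtain powers of two $m_1,\dots,m_D$ with
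\[
4n\le Q:=m_1\cdots m_D<8n,\qquad m_i\le8\sigma_i/\rho\quad\text{whenever }i=1\text{ or }m_i>1 .
\]
Let $\nu$ range over the $Q$ integer vectors with $1\le\nu_1\le m_1$ and $0\le\nu_i<m_i$ for $i\ge2$. Put $a_\nu=(2\pi\nu_i/\tau_i)_{i\le D}$. Then $\|a_\nu\|\le384\pi D/\rho$, so $1+\|a_\nu\|\le\Omega:=1300D/\rho$. For signs $\epsilon\in\{-1,1\}^Q$ define
\[
g_\epsilon(y)=\frac\beta Q\sum_\nu\epsilon_\nu\cos(a_\nu\cdot y),\qquad\beta=\frac{\lambda^2}{(1300D)^2\,\Omega^s}.
\]
The definitions of $c$ and $\Phi$ give
\begin{equation}\label{eq:beta}
\beta/\sqrt n=1300D\,c\,\Phi(n)\ge32\,c\,\Phi(n).
\end{equation}

\emph{Admissibility.} We always have $\|g_\epsilon\|_s\le\beta\Omega^s\le\lambda/8$. If $s\ge1$, the Lipschitz constant is at most $\beta\Omega\le\lambda/(2D)$, so every $g_\epsilon$ is admissible.

For $s<1$ we find one admissible choice by the Rudin--Shapiro recursion \cite{Rudin}. Let $e_i$ be the coordinate vectors. Let $v_1,\dots,v_J$, $J=\log_2Q$, be the vectors $2\pi2^ke_i/\tau_i$ with $i\le D$ and $0\le k<\log_2m_i$. Their subset sums are the vectors $a_\nu-2\pi e_1/\tau_1$, each occurring once. Set $S_0=S_0'=1$ and
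\[
S_k=S_{k-1}+e^{\I v_k\cdot y}S_{k-1}',\qquad S_k'=S_{k-1}-e^{\I v_k\cdot y}S_{k-1}' .
\]
Then $|S_J|^2+|S_J'|^2=2Q$, and $e^{2\pi\I y_1/\tau_1}S_J=\sum_\nu\epsilon_\nu e^{\I a_\nu\cdot y}$ for certain signs $\epsilon_\nu$. For these signs, $|g_\epsilon|\le\beta\sqrt{2/Q}\le\beta/\sqrt n$ on $\R^D$. Along any line, $g_\epsilon$ has frequencies bounded by $\Omega$. By Bernstein's inequality and \eqref{eq:vol}, its Lipschitz constant is at most
\[
\frac{\Omega\beta}{\sqrt n}\le\frac{1300D\beta}\lambda\le\frac\lambda{1300D}.
\]
So this $g_\epsilon$ is admissible.

\emph{A grid.} Let $\mathbb G$ be the set of points
\[
\Big(\frac{k_1\tau_1}{3m_1},\frac{k_2\tau_2}{m_2},\dots,\frac{k_D\tau_D}{m_D}\Big),\qquad0\le k_1<3m_1,\quad0\le k_i<m_i\ \ (i\ge2),
\]
with integer $k_i$. Both $\mathbb G$ and $\mathbb G-\mathbb G$ lie in $\Pi$. The $2Q$ functions $e^{\pm\I a_\nu\cdot y}$ restrict to characters of $\Z_{3m_1}\times\Z_{m_2}\times\dots\times\Z_{m_D}$. These characters are distinct, because $\nu_1+\nu_1'$ is never divisible by $3m_1$. They are therefore orthogonal on $\mathbb G$.

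\subsection{Proof of Theorem~\ref{thm:lower}(i)}

Take an admissible $g=g_\epsilon$ and let $F=F^g$. Let $\bar F$ be an RQNN with $n$ blocks and the echo state property, and put $\eps=\|U^F-\bar U\|_\infty$. The hypothesis on $n$ gives
\[
\tau_D\ge\frac{\lambda^{D/d}}{24\sqrt D}\ge\frac1{24\sqrt{Dn}}\ge c\,\Phi(n).
\]
So we may assume that $\eps\le\tau_D$. By Lemma~\ref{lem:transfer}, the function $f(y)=\bar F_1(y)-\varphi(y_1)$ then satisfies $|f-g|\le2\eps$ on $\Pi$.

Consider the matrices $(f(y-y'))$ and $(g(y-y'))$ indexed by $y,y'\in\mathbb G$. The function $f$ is a sum of $n+1$ sinusoids. Whatever their frequencies and amplitudes, the first matrix has rank at most $2n+2\le Q$. By orthogonality of characters, the second has $2Q$ singular values equal to $\beta|\mathbb G|/(2Q)$. The Eckart--Young theorem shows that their Frobenius distance is at least $\sqrt Q\,\beta|\mathbb G|/(2Q)$.

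On the other hand, each of the $|\mathbb G|^2$ entries differs by at most $2\eps$, so this distance is at most $2\eps|\mathbb G|$. With $Q<8n$ and \eqref{eq:beta}, we conclude that
\[
\eps\ge\frac\beta{4\sqrt Q}\ge\frac\beta{12\sqrt n}\ge c\,\Phi(n).
\]
This proves (i). \qed

\subsection{Proof of Theorem~\ref{thm:lower}(ii)}

Carry out the construction of Appendix~\ref{app:pert} with $\bar n=\lceil C_3DP\log(\Lambda P)\rceil$ in place of $n$, where $C_3\ge1$. Put $\eps_*=c\,\Phi(\bar n)$. Since $s\ge1$, every $g_\epsilon$ is admissible.

\emph{Many separated targets.} Let $\mathcal C\subset\{-1,1\}^Q$ be a maximal set with pairwise Hamming distances at least $Q/4$. By Hoeffding's inequality, a Hamming ball of radius $Q/4$ contains at most a fraction $e^{-Q/8}$ of all sign vectors. Thus $|\mathcal C|\ge e^{Q/8}\ge e^{\bar n/2}$.

For distinct $\epsilon,\epsilon'\in\mathcal C$, orthogonality shows that the mean of $(g_\epsilon-g_{\epsilon'})^2$ over $\mathbb G$ is at least $2\cdot\frac Q4(\beta/Q)^2=\beta^2/(2Q)$. By Lemma~\ref{lem:transfer} and \eqref{eq:beta},
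\[
\operatorname{dist}\big(U^{F^{g_\epsilon}},U^{F^{g_{\epsilon'}}}\big)\ge\frac\beta{2\sqrt{2Q}}\ge\frac\beta{8\sqrt{\bar n}}\ge4\eps_* .
\]
Suppose that each of these targets is approximated within $\eps_*$ by a network as in the statement. We then have $|\mathcal C|$ networks whose filters are at pairwise distance at least $2\eps_*$.

\emph{Few separated networks.} On test inputs, a network has a fixed state $\hat x_{-D}\in[-\Lambda,\Lambda]^{N'}$. Its outputs at times $-1$ and $0$ are therefore determined by the vector
\[
(\theta,W,R,\hat x_{-D})\in[-\Lambda,\Lambda]^{P+N'} .
\]
Let two such vectors differ by at most $\delta_0$ in the maximum norm. Suppose that the two states at some time differ by at most $\delta_1\ge\delta_0$ in the maximum norm. By \eqref{eq:qnn}, the next states differ by at most
\[
\delta_0+\Lambda\big(2\delta_0+(N'+d)\Lambda\delta_0+N'\Lambda\delta_1\big)\le5P\Lambda^2\delta_1 .
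\]
The current outputs differ by at most $NN'\Lambda(\delta_0+\delta_1)\le2P\Lambda\delta_1$. After at most $D$ steps, the two filters are thus at distance at most $(5P\Lambda^2)^{D+1}\delta_0$.

Our $|\mathcal C|$ vectors are consequently separated by at least $2\eps_*(5P\Lambda^2)^{-D-1}$ in the maximum norm. Comparing volumes and using $N'\le P$, we get
\[
\frac{\bar n}2\le\log|\mathcal C|\le2P\log\Big(1+\frac{\Lambda(5P\Lambda^2)^{D+1}}{\eps_*}\Big).
\]
By \eqref{eq:vol}, $\eps_*\ge c\lambda^s\bar n^{-(1+s)/2}$. Since $D\le P$, we also have $\log\bar n\le\log(2C_3)+3\log(\Lambda P)$. The right-hand side is therefore at most $C(s,\lambda)(1+\log C_3)DP\log(\Lambda P)$. The left-hand side is at least $\frac12C_3DP\log(\Lambda P)$. This is a contradiction once $C_3$ is large enough in terms of $s$ and $\lambda$. \qed

\subsection{Integrable targets}\label{app:schwartz}

The targets $F^g$ used above are finite sums of sinusoids. Let $\chi_h(y)=e^{-h\|y\|^2}$, so that $\chi_hF^g$ has Schwartz components. As $h\to0$, we have $\|\chi_h\|_s\to1$ and the Lipschitz constant of $\chi_h$ tends to $0$. The norm $\|\cdot\|_s$ is submultiplicative, and $F^g$ is bounded and satisfies the conditions defining $\mathcal S$ strictly. Hence $\chi_hF^g\in\mathcal S$ for small $h$.

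Moreover, $\chi_hF^g\to F^g$ uniformly on bounded sets, so \eqref{eq:prop} gives $\|U^{\chi_hF^g}-U^{F^g}\|_\infty\to0$. For small $h$, both lower bounds therefore hold for $\chi_hF^g$ with $c/2$ in place of $c$.

\end{document}
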